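\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\J}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathsf{d}}

\title{Over Long Horizons, Constant Anti-Amyloid Dosing Is Within a Sharp Factor $5/4$ of Optimal in a Reaction-Diffusion Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anti-amyloid therapy for Alzheimer's disease must weigh plaque removal against side effects. Lee, Kao, Li, Dan, Wu and Hao modeled this trade-off by a Fisher--KPP equation with a time-dependent dose, and found numerically that optimized schedules beat constant ones. We determine how large this advantage can be over a long horizon $T$.

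For every schedule we construct a constant dose that depends only on the schedule and the growth rate $\rho$. It uses at most twice as much drug and incurs at most $5/4$ of the quadratic side-effect penalty. For every initial scan with values in $[0,1]$, it raises the time-averaged burden at each point by at most $34\sqrt{\log N/(\rho T)}$. On a symmetric network, $N$ is the number of nodes (at least $4$). On a smooth bounded domain with a measurable diffusivity of given ellipticity ratio, $\log N$ grows only logarithmically as the diffusivity tends to zero. The constants $2$ and $5/4$ are sharp.

We also solve the optimal control problem explicitly, for every penalty weight, in the limit $T\to\infty$ with a continuous diffusivity scaled by $T^{-2}$. The limiting optimal dose is unique and nondecreasing. When it halts the invasion, it equals $\rho/3$ plus a multiple of the invaded volume, capped at $\rho$.
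\end{abstract}

\section{Introduction}

Antibodies against amyloid beta clear plaques from the brain and can slow cognitive decline in Alzheimer's disease. They also cause amyloid-related imaging abnormalities, which limit the dose \cite{vanDyck}. A constant dose is the simplest regimen to prescribe and to test. It is therefore natural to ask how much is lost by using one instead of a schedule tailored to the patient.

Optimal control gives this question a precise form. Hao, Lenhart and Petrella \cite{HLP} optimized anti-amyloid therapy in a model without space. Yousefnezhad, Kao and Mohammadi \cite{YKM} studied time-dependent chemotherapy in a reaction-diffusion model of brain tumors. Lee et al.\ \cite{Lee} used the Fisher--KPP equation for amyloid, with initial data from PET scans, and minimized the accumulated burden plus a penalty $\alpha\int C^2$ on the dose $C(t)$. Their analysis concerns existence and uniqueness for large $\alpha$. Their computations show that the optimal schedule improves on the constant dose with the same mean. Further computations appear in \cite{Xu}.

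These works leave open how large the improvement can be, and how spatial spread shapes the optimal schedule. Turnpike theory \cite{TZ} compares optimal and steady controls for a fixed system as $T\to\infty$, whereas an invasion may last as long as the treatment does. The control theory of invasion fronts \cite{BCS,BT} uses controls that can be aimed at the front, whereas a systemic drug acts everywhere at once.

We prove three results on these questions.
\begin{enumerate}
\item \emph{Every schedule has an equivalent constant dose} (Theorem~\ref{thm:main}). It is found from one scalar equation that involves neither the domain, the diffusivity nor the scan. It needs at most $2$ times the drug and $5/4$ times the penalty. At every point it controls the accumulated burden as well as the schedule does, up to an explicit error. Hence, for every $\alpha$ and every scan with values in $[0,1]$, the objective satisfies
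\[
\inf_{c\text{ constant}}\J(c)\le\frac54\inf_C\J(C)+34\,|\Omega|\sqrt{T\log N/\rho}.
\]
Here $N$ is the resolution of Definition~\ref{def:N}. The result holds on smooth bounded domains and on symmetric networks, such as connectome models \cite{Fornari}.
\item \emph{For slow diffusion the optimal schedule is explicit} (Theorem~\ref{thm:limit}). Let the diffusivity be $D(x)/(\rho T^2)$ with $D$ continuous, and let $T\to\infty$. All nearly optimal schedules then converge to one nondecreasing profile. The scan and the geometry enter only through the volumes of the neighborhoods of the initial support.
\item \emph{The constants are sharp} in this regime (Theorem~\ref{thm:sharp}). The factor $5/4$ comes from giving the dose $\rho/3$ for half of the time and then the dose $\rho$. In contrast, the constant dose with the same mean as the optimal schedule can lose an arbitrarily large factor.
\end{enumerate}
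The first result is valid for all $T$, but it is informative only when $\rho T$ is large compared with $\log N$. It says nothing about short horizons such as $\rho T\approx0.5$, used in the one- and two-dimensional experiments of \cite{Lee}.

The proofs use the principle of Freidlin \cite{Freidlin} and Evans--Souganidis \cite{ES} that a KPP population reaches a point along a path on which growth pays for displacement. In a general medium the cost of a path is unknown. We therefore take the path used under the constant dose and run it on a different clock under the given schedule. The cost of acceleration is bounded by Lemma~\ref{lem:heat}. This is a dual form of the monotonicity of the rescaled entropic cost, which follows on manifolds with a curvature bound from a formula of Conforti and Tamanini \cite{CT}; we give a direct proof in our setting. The main new step is the construction of the clock in Lemma~\ref{lem:clock}. For periodic media, the effect of rescaling or averaging the coefficients on KPP speeds is studied in \cite{ElSmaily,Nadin}. The concave majorant in \S\ref{sec:limit} is familiar from time-inhomogeneous branching models \cite{BK,FZ}.

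In \S\ref{sec:problem} we state the model and collect basic estimates. The equivalent constant dose is constructed in \S\ref{sec:constant}, the slow-diffusion problem is solved in \S\ref{sec:limit}, and \S\ref{sec:sharp} contains the extremal examples. Three lemmas are proved in the appendix.

\section{Problem Formulation}\label{sec:problem}

Let $\Omega\subset\mathbb R^d$ be a bounded connected domain with smooth boundary. Let $D$ be measurable with $0<\theta\le D\le\Lambda\theta$, and let $Lu=\nabla\cdot(D\nabla u)$ with the no-flux boundary condition. We also allow $\Omega$ to be a \emph{network}: a finite connected graph with counting measure and
\[
Lu(x)=\sum_{x'}a_{xx'}\big(u(x')-u(x)\big),\qquad a_{xx'}=a_{x'x}\ge0 .
\]
A \emph{schedule} is a nonnegative function $C\in L^\infty(0,T)$. Given $\rho>0$ and a measurable scan $0\le u_0\le1$, the concentration $u=u_C$ solves
\begin{equation}\label{eq:model}
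u_t-Lu=\rho(1-u)u-C(t)u\quad\text{in }\Omega\times(0,T),\qquad u(\cdot,0)=u_0 .
\end{equation}
The weak solution lies in $[0,1]$, is continuous for $t>0$, and obeys the comparison principle. The accumulated burden at $x$ and the objective of \cite{Lee} are
\[
A_C(x)=\int_0^Tu_C(x,t)\,dt,\qquad \J(C)=\int_\Omega A_C\,dx+\alpha\int_0^TC^2\,dt,\qquad\alpha>0 .
\]
Replacing $(t,T,L,C,\alpha)$ by $(\rho t,\rho T,L/\rho,C/\rho,\alpha\rho^2)$ makes the growth rate $1$ and multiplies $A_C$ and $\J$ by $\rho$. \emph{From Lemma~\ref{lem:factor} on, all lemmas and proofs take $\rho=1$.} Definitions and theorems are stated for general $\rho$.

\subsection{Preliminaries and Notation}

Let $m=dx/|\Omega|$, let $\langle f,g\rangle=\int fg\,dm$, and let $P_t=e^{tL}$. The operators $P_t$ are symmetric and positive, and they preserve constants. Thus $\langle\one_Q,P_t\one_Q\rangle=\|P_{t/2}\one_Q\|_{L^2(m)}^2\ge m(Q)^2$, and so
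\begin{equation}\label{eq:return}
\sup_QP_t\one_Q\ge m(Q).
\end{equation}
The medium enters our estimates through a single number.

\begin{definition}\label{def:N}
A number $N\ge4$ is a \emph{resolution} of $(L,\rho)$ if $\Omega$ has a partition into \emph{cells} $Q$ with $m(Q)\ge1/N$ such that, for all bounded $f\ge0$ and all $0<s<t$,
\begin{equation}\label{eq:H}
\sup_QP_sf\le N^{\max\{1,\ 1/(\rho s),\ 1/(\rho(t-s))\}}\inf_QP_tf .
\end{equation}
We write $\lambda=\log N$, so that $\lambda>1$.
\end{definition}

\begin{lemma}[Size of the Resolution]\label{lem:N}
A network has resolution $\max\{4,|\Omega|\}$, whatever its weights. A domain has a resolution with $\log N\le K\log(2+\rho/\theta)$ and cells of diameter at most $2\sqrt{\theta/\rho}$, where $K$ depends only on $\Omega$ and $\Lambda$.
\end{lemma}
The proof is in Appendix~\ref{app:N}. Next let $b$ be the solution of \eqref{eq:model} with $u_0\equiv1$, that is,
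\begin{equation}\label{eq:b}
b'=b\,(\rho-C-\rho b),\qquad b(0)=1 .
\end{equation}
Then $0<b\le1$. We write
\[
y=\frac{u_C}{b},\qquad B(s,t)=\int_s^tb,\qquad F_B(a)=\frac{e^Ba}{1-a+e^Ba}\quad(0\le a\le1).
\]

\begin{lemma}[Factorization]\label{lem:factor}
We have $0\le y\le1$ and $y_t=Ly+b\,y(1-y)$. Moreover,
\begin{equation}\label{eq:penalty}
\int_0^TC\ge\int_0^T(1-b),\qquad\int_0^TC^2\ge\int_0^T(1-b)^2+\int_0^T(C-1+b)^2 .
\end{equation}
For $0\le s<t\le T$,
\begin{equation}\label{eq:sandwich}
u_C(t)\le e^{\int_s^t(1-C)}P_{t-s}u_C(s),\qquad y(t)\ge P_{t-s}F_{B(s,t)}(y(s))\ge P_{t-s}y(s).
\end{equation}
In particular, if $y(s)\ge a\ge0$ on a set $Q$, then
\begin{equation}\label{eq:step}
y(t)\ge\tfrac12\min\{1,ae^{B(s,t)}\}\,P_{t-s}\one_Q .
\end{equation}
Finally, if $C\equiv c$ is constant, then
\begin{equation}\label{eq:const}
(1-c)_+\le b(t)\le(1-c)_++(1+t)^{-1}.
\end{equation}
\end{lemma}

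\begin{proof}
The equation for $y$ follows by substitution. The bounds on $y$, the first inequality of \eqref{eq:sandwich}, and \eqref{eq:const} follow by comparison. For \eqref{eq:penalty}, write $C=(1-b)-b'/b$ and note that
\[
\int_0^T\frac{b'}b=\log b(T)\le0,\qquad\int_0^T(1-b)\frac{b'}b=\log b(T)-b(T)+1\le0 .
\]
Put $f=F_{B(s,t)}(y(s))$ and $v(t)=P_{t-s}f$. By Jensen's inequality,
\[
v_t-Lv=b\,P_{t-s}\big(f(1-f)\big)\le b\,v(1-v).
\]
Since $v(s)=y(s)$, we get $v\le y$. The remaining claims hold because $F_B$ is increasing, $F_B(a)\ge a$ and $F_B(a)\ge\frac12\min\{1,ae^B\}$.
\end{proof}

\section{The Equivalent Constant Dose}\label{sec:constant}

By Lemma~\ref{lem:factor}, a schedule acts through the effective growth rate $b(t)$. A front in a uniform medium advances at a rate proportional to $\sqrt b$, while a weak link is overcome at a rate proportional to $b$. The next definition compares $b$ with a constant rate $\sigma^2$, using at each time the smaller of the ratios $\sqrt b/\sigma$ and $b/\sigma^2$.

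\begin{definition}\label{def:c}
Given a schedule $C$, let $b$ solve \eqref{eq:b}, and let $\sigma\in(0,1]$ solve
\begin{equation}\label{eq:sigma}
\int_0^T\min\big\{b(t),\ \sigma\sqrt{b(t)}\big\}\,dt=\sigma^2T .
\end{equation}
The \emph{equivalent constant dose} is $c[C]=\rho(1-\sigma^2)$.
\end{definition}

Divided by $\sigma^2T$, the left side of \eqref{eq:sigma} is continuous and strictly decreasing in $\sigma$. It tends to $\infty$ as $\sigma\to0$ and is at most $1$ at $\sigma=1$. So $\sigma$ exists and is unique. We write $\gamma=\min\{b,\sigma\sqrt b\}$.

\begin{lemma}[Price of the Equivalent Dose]\label{lem:price}
The dose $c=c[C]$ satisfies $cT\le2\int_0^TC$ and $c^2T\le\frac54\int_0^TC^2$.
\end{lemma}
The proof is elementary and is given in Appendix~\ref{app:price}. To compare burdens, we first show that making a displacement $k$ times faster multiplies its logarithmic cost by at most $k$.

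\begin{lemma}[Acceleration]\label{lem:heat}
If $0\le f,g\le1$, $k\ge1$ and $t>0$, then $\langle g,P_tf\rangle\ge\langle g,P_{kt}f\rangle^k$.
\end{lemma}

\begin{proof}
We may assume that $k>1$ and, by approximation, that $\inf f>0$. Put $q=2/(k-1)$ and $p=kq=q+2$. Let
\[
v_1=P_{kt}f,\qquad v_2=P_tf,\qquad\Phi=v_1^pv_2^{-q},\qquad X_i=\nabla v_i/v_i .
\]
On a domain, integration by parts gives
\begin{align*}
\frac d{dt}\int\Phi\,dm&=-\int D\,\Phi\,\Big(kp(p-1)|X_1|^2-(k+1)pq\,X_1\cdot X_2+q(q+1)|X_2|^2\Big)dm\\
&=-q(q+1)\int D\,\Phi\,|kX_1-X_2|^2\,dm\le0,
\end{align*}
where we used $p-1=q+1$ and $(k+1)q=2(q+1)$. On a network, interpolate $v_1$ and $v_2$ linearly along each edge. The contribution of the edge is then a nonnegative multiple of the integral of the same expression along it, so the sign is the same.

Hence $\int\Phi\,dm\le\int f^2dm\le1$. We have $gv_1=\Phi^{1/p}(gv_2)^{q/p}(g^2)^{1/p}$, and the three exponents sum to $1$. H\"older's inequality gives $\langle g,v_1\rangle\le\langle g,v_2\rangle^{1/k}$.
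\end{proof}

The next lemma turns this into a rule for moving from one cell to another in any prescribed time.

\begin{lemma}[Crossing One Link]\label{lem:link}
Let $\ell\ge2\lambda$, let $Q,Q'$ be cells with $G=\langle\one_{Q'},P_{\ell+1}\one_Q\rangle>0$, and put
\[
E=(1+2/\ell)\log(1/G)+5\lambda .
\]
Let $0\le t<t+\tau\le T$, and let $W,W'\ge0$ satisfy
\[
W'\ge W+E\max\{1,\ell/\tau\}-B(t,t+\tau).
\]
If $y(t)\ge e^{-2\ell-W}$ on $Q$, then $y(t+\tau)\ge e^{-2\ell-W'}$ on $Q'$.
\end{lemma}

\begin{proof}
Put $k=\max\{1,\ell/\tau\}$ and $s=\frac{\ell(\ell+1)}{k(\ell+2)}$. Then $(\ell+1)/s=k(1+2/\ell)$, so Lemma~\ref{lem:heat} gives
\[
\sup_{Q'}P_s\one_Q\ge\langle\one_{Q'},P_s\one_Q\rangle\ge G^{k(1+2/\ell)}.
\]
Since $\tau\ge\ell/k$ and $\ell\ge2$, both $s$ and $\tau-s$ are at least $1/(2k)$. By \eqref{eq:H},
\[
\inf_{Q'}P_\tau\one_Q\ge N^{-2k}G^{k(1+2/\ell)}=e^{-k(E-3\lambda)} .
\]
Let $\phi=-2\ell-W+B(t,t+\tau)-k(E-3\lambda)$. If $\tau\le2\ell$, then $B(t,t+\tau)\le2\ell$, and \eqref{eq:step} gives $y(t+\tau)\ge\frac12e^\phi$ on $Q'$.

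If $\tau>2\ell$, apply this estimate on $[t,t+\ell]$, and then apply \eqref{eq:step} to $Q'$ on $[t+\ell,t+\tau]$. By \eqref{eq:return} at time $1$ and \eqref{eq:H}, we have $P_{\tau-\ell}\one_{Q'}\ge N^{-2}$ on $Q'$. This gives $y(t+\tau)\ge\frac14N^{-2}\min\{1,e^\phi\}$ on $Q'$.

In both cases $y(t+\tau)\ge\min\{e^{-3\lambda},e^{\phi-3\lambda}\}\ge e^{-2\ell-W'}$ on $Q'$.
\end{proof}

We now choose the crossing times for a whole chain of links. Growth that occurs at saturation is lost, so each final segment of the chain must be paid for by the growth during that segment. Extend $b$, and with it $\gamma$ and $B$, to all real times by the constant values $b(0)$ and $b(T)$.

\begin{lemma}[Change of Clock]\label{lem:clock}
Let $\ell>0$, $H\ge0$ and $E_1,\dots,E_n>0$ satisfy
\begin{equation}\label{eq:suffix}
\sum_{j>i}E_j\le(n-i)\sigma^2\ell+H\qquad(0\le i\le n).
\end{equation}
For every $t_n\in\mathbb R$ there are times $t_0<\dots<t_n$ such that $\int_{t_0}^{t_n}\gamma\le n\sigma^2\ell+H$ and
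\[
W_i:=B(t_i,t_n)-\sum_{j>i}E_j\max\Big\{1,\frac{\ell}{t_j-t_{j-1}}\Big\}\ge0\qquad(0\le i\le n).
\]
\end{lemma}

\begin{proof}
\emph{Slowing down.} For $j=n,\dots,1$, let $t_{j-1}$ be the largest number not exceeding $t_j-\ell$ for which $W_{j-1}\ge0$. It exists because $\inf b>0$. For each $j$, either $t_j-t_{j-1}=\ell$ or $W_{j-1}=0$. Let $i_0$ be the smallest index with $W_{i_0}=0$, noting that $W_n=0$. Then the first $i_0$ steps have length exactly $\ell$, and
\begin{equation}\label{eq:slow}
\int_{t_{i_0}}^{t_n}\gamma\le B(t_{i_0},t_n)=\sum_{j>i_0}E_j .
\end{equation}

\emph{Speeding up.} Suppose that $i>0$, that $W_i=0$, that all $W_j\ge0$, and that the first $i$ steps have a common length $\ell/k$ with $k\ge1$. If $i_0>0$, this holds with $i=i_0$ and $k=1$. Keep $t_i,\dots,t_n$ fixed and increase $k$. For $i'<i$, the quantity
\[
W_{i'}=B\big(t_i-(i-i')\ell/k,\ t_i\big)-k\sum_{i'<j\le i}E_j
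\]
is continuous in $k$ and tends to $-\infty$. Stop at the first $k$, possibly the current one, at which $W_{i'}=0$ for some $i'<i$. Since $2\gamma\le2\sigma\sqrt b\le b/k+k\sigma^2$, we then have
\begin{equation}\label{eq:fast}
\int_{t_{i'}}^{t_i}\gamma\le\frac12\sum_{i'<j\le i}(E_j+\sigma^2\ell).
\end{equation}
Repeat with $i'$ in place of $i$ until the index $0$ is reached. Adding \eqref{eq:slow} and the inequalities \eqref{eq:fast} gives
\[
\int_{t_0}^{t_n}\gamma\le\frac12\sum_{j>i_0}E_j+\frac12\sum_{j>0}E_j+\frac12i_0\sigma^2\ell\le n\sigma^2\ell+H,
\]
by \eqref{eq:suffix} at $i=i_0$ and at $i=0$.
\end{proof}

The last lemma says that a point, once reached, carries almost the full burden from then on.

\begin{lemma}[Saturation]\label{lem:sat}
Let $T\ge100\lambda$ and $h=\sqrt{T\lambda}$. If $a\ge0$ and $y(t_*)\ge e^{-a}$ on the cell $Q$ containing $x$, then
\[
A_C(x)\ge B(t_*,T)-a-11h .
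\]
\end{lemma}

\begin{proof}
Measure time from $t_*$. Since $u_C=by$, it suffices to bound the integral of $b(t)(1-y(x,t))$ over the remaining time by $a+11h$. Let $s_0$ be the first time $s\ge h$ with $B(0,s)\ge a$. The times before $s_0$, or all times if there is no such $s$, contribute at most $a+h$.

Let $s\ge s_0$. By \eqref{eq:step}, $y(s)\ge\frac12P_s\one_Q$. For $s+1\le t\le3s/2$ put $f=1-F_{B(s,t)}(y(s))$, so that $f\,y(s)\le e^{-B(s,t)}$. As $1\le t-s\le s-1$, \eqref{eq:sandwich} and \eqref{eq:H} give
\[
1-y(x,t)\le P_{t-s}f(x)\le N^2\langle P_sf,\one_Q\rangle\le2N^2\langle f,y(s)\rangle\le2N^2e^{-B(s,t)} .
\]
Hence the interval $[s,3s/2]$ contributes at most
\[
1+\int_0^\infty\min\{1,2N^2e^{-B}\}\,dB=2+\log(2N^2)\le5\lambda .
\]
The times after $s_0$ are covered by at most $1+\log_{3/2}(T/h)\le2T/h$ such intervals. Together they contribute at most $10\lambda T/h=10h$.
\end{proof}

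\begin{theorem}[Comparison with a Constant Dose]\label{thm:main}
Let $\rho,T>0$, let $C$ be a schedule, and let $c=c[C]$. Then
\[
cT\le2\int_0^TC\,dt,\qquad c^2T\le\frac54\int_0^TC^2\,dt .
\]
For every domain or network with resolution $N$, every $0\le u_0\le1$ and every $x\in\Omega$,
\begin{equation}\label{eq:main}
A_c(x)\le A_C(x)+34\sqrt{T\log N/\rho}.
\end{equation}
Consequently, for every $\alpha>0$,
\begin{equation}\label{eq:mainJ}
\inf_{c\in[0,\rho]}\J(c)\le\frac54\inf_C\J(C)+34\,|\Omega|\sqrt{T\log N/\rho}.
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:price}, only \eqref{eq:main} needs proof. Throughout, $b$, $y$ and $\gamma$ belong to the schedule $C$. Put $h=\sqrt{T\lambda}$. If $T\le100\lambda$, then $A_c(x)\le T\le10h$. So assume $T>100\lambda$. Then $h\ge10\lambda$ and $\log(1+T)\le h$.

\medskip\noindent\emph{Step 1: the arrival time under the constant dose.}
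Let $\Theta$ be the first time in $[1+h,T]$ at which $u_c(x,\Theta)\ge1/T$. If there is none, then $A_c(x)\le h+2$ and we are done. Otherwise $u_c\le\sigma^2+(1+t)^{-1}$ by \eqref{eq:const}, and so
\begin{equation}\label{eq:upper}
A_c(x)\le h+2+\sigma^2(T-\Theta)+\log(1+T)\le\sigma^2(T-\Theta)+3h .
\end{equation}
Write $\Theta=1+n\ell$ with an integer $n\ge1$ and $h\le\ell\le2h$. Then $n\le n\lambda\le T\lambda/h=h$.

\medskip\noindent\emph{Step 2: the chain used under the constant dose.}
For each cell put $M_j(Q)=\sup_Qu_c(\cdot,1+j\ell)\le1$. By \eqref{eq:H}, $\sup_{Q'}P_\ell\one_Q\le N^2\langle\one_{Q'},P_{\ell+1}\one_Q\rangle$. There are at most $N$ cells, so \eqref{eq:sandwich} gives
\[
M_j(Q')\le e^{\sigma^2\ell}N^3\max_Q\ \langle\one_{Q'},P_{\ell+1}\one_Q\rangle\,M_{j-1}(Q).
\]
Let $Q_n$ be the cell containing $x$, and choose $Q_{n-1},\dots,Q_0$ successively as maximizers. Put
\[
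G_j=\langle\one_{Q_j},P_{\ell+1}\one_{Q_{j-1}}\rangle,\qquad I=-\log M_0(Q_0)\ge0 .
\]
Since $M_n(Q_n)\ge1/T$, we obtain
\[
\sum_{j>i}\log(1/G_j)\le(n-i)(\sigma^2\ell+3\lambda)+\log T\qquad(0\le i\le n),
\]
and for $i=0$ we may add $I$ to the left side. Define
\[
E_j=(1+2/\ell)\log(1/G_j)+5\lambda+I\,\one_{\{j=1\}} .
\]
Then $\sum_{j>i}E_j\le(n-i)\sigma^2\ell+2n+11n\lambda+2\log T$. So \eqref{eq:suffix} holds with $H=15h$.

\medskip\noindent\emph{Step 3: the same chain under the schedule.}
If $\sigma^2(T-n\ell)\le16h$, then $A_c(x)\le19h$ by \eqref{eq:upper} and we are done. Otherwise, by \eqref{eq:sigma}, there is $t_n\in(0,T)$ with
\[
\int_0^{t_n}\gamma=n\sigma^2\ell+16h .
\]
Take $t_j$ and $W_j$ from Lemma~\ref{lem:clock}. Then $\int_0^{t_0}\gamma\ge h$, and $0<\gamma\le1$ forces $t_0\ge h\ge2$. By \eqref{eq:sandwich} and \eqref{eq:H}, on $Q_0$ we have
\[
y(t_0)\ge P_{t_0}u_0\ge N^{-1}\sup_{Q_0}P_1u_0\ge(eN)^{-1}M_0(Q_0)\ge e^{-2\ell-I}.
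\]
By definition,
\[
W_j=W_{j-1}+E_j\max\{1,\ell/(t_j-t_{j-1})\}-B(t_{j-1},t_j).
\]
So Lemma~\ref{lem:link} applies to the first link with $(W,W')=(I,W_1)$, and to each later link with $(W,W')=(W_{j-1},W_j)$. As $W_n=0$, we conclude that $y(t_n)\ge e^{-2\ell}$ on $Q_n$.

\medskip\noindent\emph{Step 4: the burden under the schedule.}
Lemma~\ref{lem:sat} with $a=2\ell\le4h$, the bound $b\ge\gamma$ and \eqref{eq:sigma} give
\[
A_C(x)\ge\int_{t_n}^T\gamma-15h=\sigma^2(T-n\ell)-31h\ge\sigma^2(T-\Theta)-31h .
\]
Together with \eqref{eq:upper}, this is \eqref{eq:main}.
\end{proof}

\noindent{\bf Remark.} The factor $5/4$ is due entirely to spatial spread. If $L=0$ and $\rho=1$, then $A_C=\log(1-u_0+u_0e^{B(0,T)})$, which is nondecreasing and $1$-Lipschitz in $B(0,T)$. By \eqref{eq:const} and \eqref{eq:penalty}, the dose $c=1-B(0,T)/T$ then satisfies $A_c\le A_C+\log(1+T)$ and $c^2T\le\int C^2$.

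\section{The Optimal Solution for Slow Diffusion}\label{sec:limit}

We now consider the regime in which the invasion lasts as long as the treatment. Fix a domain $\Omega$, a positive continuous function $D$ on $\overline\Omega$, and a scan $0\le u_0\le1$ with nonempty essential support $S\subset\overline\Omega$. In this section and the next, \emph{the diffusivity is $D(x)/(\rho T^2)$ and $T\to\infty$}. We write $\J_T$ for the objective. By Lemma~\ref{lem:N}, $\log N=O(\log T)$ and the cells have diameter $O(1/T)$.

Let $\dd(x,x')$ be the path distance in $\overline\Omega$ for the line element $|dx|/\sqrt{D(x)}$, and put
\[
\dd(x)=\dd(x,S),\qquad V(r)=|\{x\in\Omega:\dd(x)\le r\}| .
\]
The Lipschitz function $\dd$ decreases at unit rate along a shortest path to $S$, so its gradient is nonzero almost everywhere outside $S$. Its positive level sets are therefore null, and $V$ is continuous on $[0,\infty)$.

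\begin{lemma}[Varadhan's Formula]\label{lem:var}
Let $p_t$ be the heat kernel of $\nabla\cdot(D\nabla)$ with the no-flux condition. Then $t\log p_t(x,x')\to-\dd(x,x')^2/4$ as $t\to0$, uniformly on $\Omega\times\Omega$.
\end{lemma}
Appendix~\ref{app:var} deduces this form of the classical formula from \cite{HR}. It shows that, for fixed $\tau>0$, the kernel of $P_{\tau T}$ is
\[
p_{\tau/T}(x,x')=\exp\big(-T\,\dd(x,x')^2/(4\tau)+o(T)\big).
\]

For a measurable $\beta:[0,1]\to[0,1]$, define
\[
r(t)=2\int_0^t\sqrt\beta,\qquad
\hat r(t)=\sup\Big\{2\int_0^t\sqrt a\ :\ 0\le a\le1,\ \int_s^ta\le\int_s^t\beta\ \text{ for all }s\in[0,t]\Big\}.
\]
Both are nondecreasing, and $\hat r\ge r$. Moreover,
\begin{equation}\label{eq:hull}
\hat r(t)=r(t)\quad\Longrightarrow\quad\beta\text{ is a.e.\ equal to a nonincreasing function on }(0,t).
\end{equation}
To see this, let $a$ be the derivative of the least concave majorant of $s\mapsto\int_0^s\beta$ on $[0,t]$. It is admissible and equals $\beta$ a.e.\ on the contact set. On each complementary interval, $\beta$ is nonconstant and $a$ is its mean. If there is such an interval, Jensen's inequality gives $\int\sqrt a>\int\sqrt\beta$.

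\begin{lemma}[Lower Bound]\label{lem:lower}
Let $C_T$ be schedules whose functions $b_T(T\,\cdot)$ converge weakly to $\beta$ in $L^2(0,1)$ along a sequence $T\to\infty$. If $0<t<1$, and if $\dd(x)<\hat r(t)$ or $\dd(x)=0$, then $\liminf A_{C_T}(x)/T\ge\int_t^1\beta$. Consequently,
\[
\liminf\frac1T\int_\Omega A_{C_T}\,dx\ge\int_0^1\beta\,V(\hat r)\,dt .
\]
\end{lemma}

\begin{proof}
Choose an admissible $a$ with $\dd(x)\le2\int_0^t\sqrt a$. Let $\tau=t/n$, and let $a_j$ and $\beta_j$ be the integrals of $a$ and $\beta$ over $[(j-1)\tau,j\tau]$. By the Cauchy--Schwarz inequality, a shortest path from $S$ to $x$ contains points $x_0\in S,x_1,\dots,x_n=x$ with $\dd(x_{j-1},x_j)^2\le4\tau a_j$. Put
\[
\phi_j=\lim_{\delta\to0}\ \liminf_{T\to\infty}\ \frac1T\log\inf_{|x'-x_j|<\delta}y(x',j\tau T).
\]
We have $y(\tau T)\ge P_{\tau T}u_0$, and $u_0$ has positive mass in every neighborhood of $x_0$. So Lemma~\ref{lem:var} gives $\phi_1\ge-a_1$. Together with \eqref{eq:step}, it also gives
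\[
\phi_j\ge\min\{0,\phi_{j-1}+\beta_j\}-a_j\qquad(j\ge2).
\]
Since $a_j\le\tau$ and $\int_{j\tau}^t(\beta-a)\ge0$, induction yields $\phi_j\ge-\tau-\int_{j\tau}^t(\beta-a)$. Thus $\phi_n\ge-\tau$, and for large $T$ we have $y(tT)\ge e^{-2\tau T}$ on the cell of $x$. Apply Lemma~\ref{lem:sat} and let $n\to\infty$ to get the first claim.

It follows that $\liminf A_{C_T}(x)/T$ is at least the integral of $\beta$ over all $t$ for which $\dd(x)<\hat r(t)$ or $\dd(x)=0$. Fatou's lemma and Fubini's theorem give the second claim.
\end{proof}

\begin{lemma}[Upper Bound]\label{lem:upperlim}
Let $\beta:[0,1]\to[0,1]$ be nonincreasing and let $C_T(t)=1-\beta(t/T)$. Then $\limsup A_{C_T}(x)/T\le\int_0^1\beta\,\one_{\{\dd(x)\le r(t)\}}\,dt$ for every $x$. Consequently,
\[
\limsup\frac{\J_T(C_T)}T\le\int_0^1\big(\beta\,V(r)+\alpha(1-\beta)^2\big)\,dt .
\]
\end{lemma}

\begin{proof}
On $[0,t]$ the constant $\beta(t/T)$ is a subsolution of \eqref{eq:b}, so $b(t)\ge\beta(t/T)$. Also $b'\ge-b^2$, so
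\[
\int_0^T\big(b(t)-\beta(t/T)\big)\,dt=-\log b(T)\le\log(1+T).
\]
Since $u\le b$, it remains to show that $u(x,tT)\to0$ when $t>0$ and $\dd(x)>r(t)$.

Let $\tau=t/n$, $\kappa_j=\sqrt{\beta(j\tau)}+\tau$, $r_0=0$ and $r_{j+1}=r_j+2\kappa_j\tau$. We claim that, uniformly in $x$,
\[
u(x,j\tau T)\le\exp\big(-T\kappa_j(\dd(x)-r_j)+o(T)\big).
\]
This holds almost everywhere for $j=0$. If it holds for $j$, then \eqref{eq:sandwich} and Lemma~\ref{lem:var} bound $T^{-1}\log u(x,(j+1)\tau T)$, up to $o(1)$, by
\[
\kappa_j^2\tau+\sup_{\delta\ge0}\Big(\kappa_j\delta-\frac{\delta^2}{4\tau}\Big)-\kappa_j(\dd(x)-r_j)=-\kappa_j(\dd(x)-r_{j+1}).
\]
Because $u\le1$ and $0<\kappa_{j+1}\le\kappa_j$, we may replace $\kappa_j$ by $\kappa_{j+1}$ on the right. This proves the claim. Finally, $r_n\to r(t)$ as $n\to\infty$.
\end{proof}

We can now write down the optimal dose. Put
\[
w(r)=\Big(1-\frac{V(r)}{2\alpha\rho^2}\Big)_+,\qquad R_c=\inf\{r\ge0:w(r)=0\}\in[0,\infty].
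\]
For finite $R\in[0,R_c]$, let
\[
z_R(r)=\Bigg(\frac{w(r)+\sqrt{w(r)^2+3w(R)^2}}3\Bigg)^{1/2},\qquad\mathcal T(R)=\int_0^R\frac{dr}{2z_R(r)} .
\]
The function $\mathcal T$ is strictly increasing, with $\mathcal T(0)=0$ and $\mathcal T(R)\ge R/2$. It is continuous with values in $[0,\infty]$; at $R_c$ this follows from monotone convergence. From now on, $R$ is the largest number in $[0,R_c]$ with $\mathcal T(R)\le1$, and $z=z_R$. Either $\mathcal T(R)=1$, or $R=R_c$ and $z(R)=0$. For $t\in[0,1]$ define $r_*(t)\in[0,R]$, $\beta_*$ and $C_*$ by
\begin{equation}\label{eq:star}
\int_0^{r_*(t)}\frac{dr}{2z(r)}=\min\{t,\mathcal T(R)\},\qquad\beta_*=z(r_*)^2,\qquad C_*=\rho(1-\beta_*).
\end{equation}
Then $\beta_*$ is continuous and nonincreasing, and $r_*'=2\sqrt{\beta_*}$.

\begin{theorem}[The Limiting Optimal Dose]\label{thm:limit}
In the setting of this section, for every $\alpha>0$,
\[
\lim_{T\to\infty}\frac1T\inf_C\J_T(C)=\J_*:=\int_0^1\big(\beta_*V(r_*)+\alpha C_*^2\big)\,dt .
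\]
If $\J_T(C_T)\le\inf\J_T+o(T)$, then $C_T(T\,\cdot)\to C_*$ in $L^2(0,1)$. The profile $C_*$ is continuous and nondecreasing, with
\[
C_*(1)=\min\Big\{\rho,\frac{V(R)}{2\alpha\rho}\Big\},\qquad C_*(0)\ge\frac13C_*(1).
\]
If $R_c<\infty$ and $\int_0^{R_c}\sqrt{3/(8w)}\,dr\le1$, then $r_*$ stops at $R_c$, and
\begin{equation}\label{eq:third}
C_*(t)=\min\Big\{\rho,\ \frac\rho3+\frac{V(r_*(t))}{3\alpha\rho}\Big\}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{Step 1: a lower bound for the limit problem.} For measurable $\beta:[0,1]\to[0,1]$, put
\[
\mathcal I(\beta)=\int_0^1\big(\beta V(\hat r)+\alpha(1-\beta)^2\big)\,dt .
\]
The definition of $z$ gives $3z^2-2w\ge0$ and $z^2(3z^2-2w)=w(R)^2$. So for $s\ge0$,
\begin{equation}\label{eq:calib}
s^4-2ws^2+w(R)^2-4z(z^2-w)s=(s-z)^2\big(s^2+2zs+3z^2-2w\big)\ge0 .
\end{equation}
Let $\Psi(r)=\int_0^r2z(z^2-w)$. The factor $z^2-w$ has the sign of $w(R)-w$, so $\Psi$ attains its minimum at $R$. We use $V(\hat r)\ge V(r)\ge2\alpha(1-w(r))$, and then \eqref{eq:calib} with $s=\sqrt\beta=r'/2$. This gives
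\begin{align*}
\mathcal I(\beta)&\ge\int_0^1\big(\beta V(r)+\alpha(1-\beta)^2\big)\,dt\ge\alpha\int_0^1\big(1+\beta^2-2w(r)\beta\big)\,dt\\
&\ge\alpha\big(1-w(R)^2+\Psi(r(1))\big)\ge\alpha\big(1-w(R)^2+\Psi(R)\big).
\end{align*}
For $\beta=\beta_*$, the last three inequalities are equalities. Hence the final expression is $\J_*$, and $\mathcal I\ge\J_*$.

\medskip\noindent\emph{Step 2: the case of equality.} Suppose that $\mathcal I(\beta)=\J_*$. If $w(R)>0$, the last factor in \eqref{eq:calib} is positive. Then $r'=2z(r)$ a.e.\ with $z>0$, so $r=r_*$ and $\beta=\beta_*$ a.e.

Now let $w(R)=0$. Then \eqref{eq:calib} gives only $\sqrt\beta\in\{0,z(r)\}$ a.e., with $z=0$ on $[R,\infty)$. If $R=0$, this means $\beta=0=\beta_*$. If $R>0$, we must exclude pauses of the front. Here $\Psi$ is strictly decreasing on $[0,R]$, so $r$ reaches $R$ at a first time $t_*\le1$, and $\beta=0$ afterwards.

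We have $V<2\alpha\le|\Omega|$ on $[0,R)$, and $\Omega$ is connected, so $V$ is strictly increasing on $[0,R]$. Equality also requires $V(\hat r)=V(r)$ a.e.\ on $\{\beta>0\}$. This set has positive measure in every interval $(t_*-\delta,t_*)$. Thus $\hat r(t)=r(t)$ for some $t<t_*$ arbitrarily close to $t_*$. By \eqref{eq:hull}, $\beta$ is nonincreasing on $(0,t_*)$, and hence positive there. So $r'=2z(r)$ on $(0,t_*)$, and again $\beta=\beta_*$ a.e.

\medskip\noindent\emph{Step 3: convergence.} Lemma~\ref{lem:upperlim} gives $\limsup T^{-1}\inf\J_T\le\J_*$. Let $C_T$ be nearly optimal, and write $\tilde b$ and $\tilde C$ for $b_T(T\,\cdot)$ and $C_T(T\,\cdot)$. Every sequence $T\to\infty$ has a subsequence along which $\tilde b$ converges weakly to some $\beta$. With norms in $L^2(0,1)$, \eqref{eq:penalty} gives
\[
\|\tilde C\|^2\ge\|1-\beta\|^2+\|\tilde b-\beta\|^2+\|\tilde C-1+\tilde b\|^2+o(1).
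\]
By Lemma~\ref{lem:lower},
\[
\J_*+o(1)\ge\frac{\J_T(C_T)}T\ge\mathcal I(\beta)+\alpha\|\tilde b-\beta\|^2+\alpha\|\tilde C-1+\tilde b\|^2+o(1).
\]
Steps 1 and 2 now show that $\J_T(C_T)/T\to\J_*$, that $\beta=\beta_*$, and that $\tilde C\to1-\beta_*$.

\medskip\noindent\emph{Step 4: the formulas.} We have $\beta_*(1)=z(R)^2=w(R)$. Also
\[
3\beta_*\le1+\sqrt{1+3w(R)^2}\le2+w(R),
\]
which gives $C_*(0)\ge C_*(1)/3$. The last hypothesis of the theorem says that $\mathcal T(R_c)\le1$. Then $R=R_c$ and $z^2=2w/3$, which is \eqref{eq:third}.
\end{proof}

\section{Extremal Examples}\label{sec:sharp}

In the regime of \S\ref{sec:limit}, the errors in \eqref{eq:main} and \eqref{eq:mainJ} are $O(\sqrt{T\log T})$. We show that the constants of Theorem~\ref{thm:main} cannot be lowered. This remains so if any error $o(T)$ is allowed and the constant dose may depend on the diffusivity and the scan.

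\begin{theorem}[Sharpness]\label{thm:sharp}
Fix a smooth bounded domain $\Omega$ and $\rho>0$. Take diffusivities $D/(\rho T^2)$ with $T\to\infty$, and let $\varepsilon>0$.
\begin{enumerate}
\item[(i)] There are a constant $D$, a smooth $u_0$ and schedules $C_T$ with the following property. If constants $c_T\ge0$ satisfy $A_{c_T}(x)\le A_{C_T}(x)+o(T)$ for each $x$, then $\liminf c_T^2T/\int C_T^2\ge5/4$. For other schedules $C_T$, the same condition forces $\liminf c_TT/\int C_T\ge2-\varepsilon$.
\item[(ii)] There are smooth $D$ and $u_0$, and $\alpha>0$, such that $\J_*>0$ and
\[
\liminf_{T\to\infty}\frac{\inf_{c\ge0}\J_T(c)}{\inf_C\J_T(C)}\ge\frac54-\varepsilon,\qquad
\liminf_{T\to\infty}\frac{\J_T(\overline C_T)}{\inf_C\J_T(C)}\ge\frac1\varepsilon .
\]
Here $\overline C_T$ is the mean of any schedule $C_T$ with $\J_T(C_T)\le\inf\J_T+o(T)$.
\end{enumerate}
\end{theorem}

\begin{proof}
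If constant doses $c_T$ converge to a finite $c$, then by \eqref{eq:const} Lemma~\ref{lem:lower} applies with $\beta\equiv s^2:=(1-c)_+$ and $\hat r(t)\ge2st$.

(i) Let $u_0$ be supported in a small ball, and take $D$ so small that $\max\dd>2$. Put $\beta=\beta_1\one_{[0,t_1]}$ with $0<t_1<1$ and $0<\beta_1\le1$. Let $C_T=1-\beta(\cdot/T)$ and $s_0=t_1\sqrt{\beta_1}$. By Lemma~\ref{lem:upperlim}, $A_{C_T}(x)=o(T)$ whenever $\dd(x)>2s_0$.

Suppose that $c_T\to c<1-s_0^2$ along a subsequence. Then Lemma~\ref{lem:lower} gives $\liminf A_{c_T}(x)/T>0$ at any $x$ with $2s_0<\dd(x)<2s$, which is excluded. Hence $\liminf c_T\ge1-s_0^2$.

For $(\beta_1,t_1)=(2/3,1/2)$ this bound is $5/6$, while $T^{-1}\int C_T^2=5/9$. The ratio is $(25/36)/(5/9)=5/4$. For $\beta_1=1$ the bound is $1-t_1^2$, while $T^{-1}\int C_T=1-t_1$. The ratio $1+t_1$ tends to $2$ as $t_1\to1$.

(ii) Let $0<\eta\le1/144$, and put $\alpha=\eta|\Omega|$, $s_0=1/\sqrt6$ and $s_1=s_0+\eta$. Choose concentric closed balls $S\subset S'\subset\Omega$ of radii $\delta$ and $2\delta$, with $|S'|\le\eta\alpha$. Let $u_0$ have support $S$. Let $D=(\delta/(2s_0))^2$ on $S'$, and let $D$ increase so fast outside $S'$ that $\dd\le2s_1$ on $\Omega$. Then
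\[
0<V(0)\le V(2s_0)=|S'|\le\eta\alpha,\qquad V(2s_1)=|\Omega| .
\]
In particular $\J_*>0$. Lemma~\ref{lem:upperlim} with $\beta=\frac23\one_{[0,1/2]}$ gives $\J_*\le\alpha(5/9+\eta)$.

For constant doses $c_T\to\infty$ we have $\J_T(c_T)/T\to\infty$. If $c_T\to c<\infty$, Lemma~\ref{lem:lower} gives
\begin{equation}\label{eq:wall}
\liminf\frac{\J_T(c_T)}T\ge\alpha(1-s^2)^2+|\Omega|\,s(s-s_1)_+ .
\end{equation}
The right side decreases on $[0,s_1]$. For $s>s_1$ its derivative is at least $(|\Omega|-4\alpha)s>0$. So the first ratio in (ii) has lower limit at least $(1-s_1^2)^2/(5/9+\eta)$, which tends to $5/4$ as $\eta\to0$.

Finally, $\limsup\overline C_T^{\,2}\le\J_*/\alpha\le9/16$. So every limit point of $\overline C_T$ has $s\ge1/2$. The right side of \eqref{eq:wall} is then at least $|\Omega|/25$, and the second ratio has lower limit at least $1/(25\eta)$. Take $\eta$ small.
\end{proof}

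\section{Conclusion}

In the Fisher--KPP model of anti-amyloid therapy, a time-dependent schedule lowers the objective of the best constant dose by at most $20\%$, up to an error of order $|\Omega|\sqrt{T\log N/\rho}$. This holds for every scan in $[0,1]$ and every penalty weight, and the figure cannot be improved. The mean of the optimal schedule can be an arbitrarily poor constant dose, so using it as a benchmark can overstate the value of scheduling. Definition~\ref{def:c} gives a benchmark with a guarantee, at the cost of solving one ordinary differential equation and one scalar equation.

For slow diffusion, the gain comes from a nondecreasing dose that varies by at most a factor of three. Both results rely on a constant growth rate and on a dose that acts uniformly in space. They do not cover short horizons or regional differences in growth and drug delivery.

\begin{thebibliography}{99}
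\bibitem{BT} S. Bianchini and C. Trifone, Traveling profiles and control cost for a PDE describing the evolution of invasive species, arXiv:2606.23979 (2026).
\bibitem{BK} A. Bovier and I. Kurkova, Derrida's generalized random energy models 2: models with continuous hierarchies, \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 40 (2004).
\bibitem{BCS} A. Bressan, M. T. Chiri and N. Salehi, On the optimal control of propagation fronts, \emph{Math. Models Methods Appl. Sci.} 32 (2022).
\bibitem{CT} G. Conforti and L. Tamanini, A formula for the time derivative of the entropic cost and applications, \emph{J. Funct. Anal.} 280 (2021); arXiv:1912.10555.
\bibitem{ElSmaily} M. El Smaily, Pulsating travelling fronts: asymptotics and homogenization regimes, \emph{European J. Appl. Math.} 19 (2008).
\bibitem{ES} L. C. Evans and P. E. Souganidis, A PDE approach to geometric optics for certain semilinear parabolic equations, \emph{Indiana Univ. Math. J.} 38 (1989).
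\bibitem{FZ} M. Fang and O. Zeitouni, Slowdown for time inhomogeneous branching Brownian motion, \emph{J. Stat. Phys.} 149 (2012).
\bibitem{Fornari} S. Fornari, A. Sch\"afer, M. Jucker, A. Goriely and E. Kuhl, Prion-like spreading of Alzheimer's disease within the brain's connectome, \emph{J. R. Soc. Interface} 16 (2019).
\bibitem{Freidlin} M. Freidlin, Limit theorems for large deviations and reaction-diffusion equations, \emph{Ann. Probab.} 13 (1985).
\bibitem{GSC} P. Gyrya and L. Saloff-Coste, \emph{Neumann and Dirichlet Heat Kernels in Inner Uniform Domains}, Ast\'erisque 336 (2011).
\bibitem{HLP} W. Hao, S. Lenhart and J. R. Petrella, Optimal anti-amyloid-beta therapy for Alzheimer's disease via a personalized mathematical model, \emph{PLoS Comput. Biol.} 18 (2022).
\bibitem{HR} M. Hino and J. A. Ram\'irez, Small-time Gaussian behavior of symmetric diffusion semigroups, \emph{Ann. Probab.} 31 (2003).
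\bibitem{Lee} S. Lee, C.-Y. Kao, Z. Li, T. Dan, G. Wu and W. Hao, Optimal control for anti-Abeta treatment in Alzheimer's disease using a reaction-diffusion model, arXiv:2504.07913 (2025).
\bibitem{Nadin} G. Nadin, Some dependence results between the spreading speed and the coefficients of the space-time periodic Fisher--KPP equation, \emph{European J. Appl. Math.} 22 (2011).
\bibitem{TZ} E. Tr\'elat and E. Zuazua, The turnpike property in finite-dimensional nonlinear optimal control, \emph{J. Differential Equations} 258 (2015).
\bibitem{vanDyck} C. H. van Dyck et al., Lecanemab in early Alzheimer's disease, \emph{N. Engl. J. Med.} 388 (2023).
\bibitem{Xu} X. Xu, T. Dan, Z. Zhou, B. Li, G. Wu and W. Hao, Neural operator-based digital twins for modeling amyloid-$\beta$ and tau propagation and treatment optimization in Alzheimer's disease, arXiv:2606.25185 (2026).
\bibitem{YKM} M. Yousefnezhad, C.-Y. Kao and S. A. Mohammadi, Optimal chemotherapy for brain tumor growth in a reaction-diffusion model, \emph{SIAM J. Appl. Math.} 81 (2021).
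\end{thebibliography}

\appendix
\section{Proofs of the Lemmas}

\subsection{Size of the Resolution}\label{app:N}

\begin{proof}[Proof of Lemma~\ref{lem:N}]
On a network, take the nodes as cells. By positivity and \eqref{eq:return},
\[
P_tf(x)\ge(P_{t-s}\one_{\{x\}})(x)\,P_sf(x)\ge|\Omega|^{-1}P_sf(x).
\]

On a domain, rescale so that $\rho=1$. Moser's parabolic Harnack inequality holds up to the boundary for the no-flux problem \cite{GSC}. In its standard chained form, it gives $K_0=K_0(\Omega,\Lambda)$ such that
\begin{equation}\label{eq:moser}
P_\delta f(x)\le\exp\Big(K_0\Big(1+\frac{|x-x'|^2}{\theta\delta}\Big)\Big)P_{2\delta}f(x')\qquad(f\ge0,\ \delta>0,\ x,x'\in\Omega).
\end{equation}
Take the Voronoi cells of a maximal $\varrho$-separated subset of $\Omega$, where $\varrho=\min\{1,\sqrt\theta\}$. They have diameter at most $2\varrho$ and measure $m(Q)\ge c_\Omega\varrho^d$.

Given $0<s<t$, put $\delta=\frac13\min\{1,s,t-s\}$. For $s'\ge\delta$, applying \eqref{eq:moser} to $P_{s'-\delta}f$ gives
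\[
\sup_QP_{s'}f\le e^{5K_0/\delta}\inf_QP_{s'+\delta}f .
\]
With $s'=s$ we get $P_{s+\delta}f\ge e^{-5K_0/\delta}(\sup_QP_sf)\one_Q$. With $s'=t-s-2\delta$ and $\one_Q$ in place of $f$, and using \eqref{eq:return}, we get $P_{t-s-\delta}\one_Q\ge e^{-5K_0/\delta}m(Q)$ on $Q$. Therefore
\[
\inf_QP_tf\ge e^{-10K_0/\delta}\,m(Q)\sup_QP_sf .
\]
So $N=4e^{30K_0}/\min_Qm(Q)$ is a resolution, and it satisfies the stated bound.
\end{proof}

\subsection{Price of the Equivalent Dose}\label{app:price}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
A bar denotes the mean over $[0,T]$, so that $\overline\gamma=\sigma^2$. Since $\gamma\ge\sigma b$, we have $\sigma\ge\overline b$. Then $c\le2(1-\sigma)\le2(1-\overline b)\le2\overline C$ by \eqref{eq:penalty}. For the second claim, by \eqref{eq:penalty} it suffices to show that $\overline{(1-b)^2}\ge\frac45c^2$.

\emph{Case $\sigma\ge5/8$.} If $b\le\sigma^2$, then $\gamma-\sigma^2=b-\sigma^2$. If $b\ge\sigma^2$, then
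\[
\gamma-\sigma^2=\frac{\sigma}{\sigma+\sqrt b}(b-\sigma^2)\ge\frac5{13}(b-\sigma^2).
\]
Put $\kappa=26/9$ in the first situation and $\kappa=10/9$ in the second. Since $b-\sigma^2=c-(1-b)$,
\[
(1-b)^2+\tfrac{26}9c(\gamma-\sigma^2)\ge(1-b)^2-\kappa c(1-b)+\kappa c^2\ge\Big(\kappa-\frac{\kappa^2}4\Big)c^2=\frac{65}{81}c^2 .
\]
Take means and note that $65/81>4/5$.

\emph{Case $\sigma\le5/8$.} Put $\xi=\sqrt6\,\sigma<1.54$ and $\nu=8/(3\xi)$. With $s=\sqrt b$ and $\zeta=\sqrt{2/3}$,
\[
(1-b)^2+\nu\sigma\sqrt b=1+s(s-\zeta)^2(s+2\zeta)\ge1,\qquad(1-b)^2+\nu b\ge1-(1-\nu/2)_+^2 .
\]
So $(1-b)^2+\nu\gamma\ge1-(1-\nu/2)_+^2$. Since $3\xi^2-15\xi+16\ge0$ for $\xi\le1.54$, we have $(1-\nu/2)_+\le|\xi-1|/4$. Taking means and using $\nu\sigma^2=4\xi/9$, we obtain
\[
\overline{(1-b)^2}-\frac45c^2\ge1-\frac49\xi-\frac45\Big(1-\frac{\xi^2}6\Big)^2-\frac{(\xi-1)^2}{16}=(\xi-1)^2\Big(\frac{9-2\xi-\xi^2}{45}-\frac1{16}\Big).
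\]
This is nonnegative, because $9-2\xi-\xi^2>3$.
\end{proof}

\subsection{Varadhan's Formula}\label{app:var}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
Hino and Ram\'irez \cite{HR} consider a conservative, strongly local, symmetric Dirichlet form on a probability space. In our normalization, they prove that
\[
\lim_{t\to0}t\log\langle\one_U,e^{tL}\one_{U'}\rangle=-\dd(U,U')^2/4
\]
for sets $U,U'$ of positive measure, where $\dd(U,U')$ is their intrinsic distance. For $L=\nabla\cdot(D\nabla)$, this distance is defined through the functions with $D|\nabla f|^2\le1$ a.e. As $D$ is continuous, these are exactly the $1$-Lipschitz functions for the path distance. So for open sets the two distances agree.

Cover $\Omega$ by finitely many relatively open balls of radius $\eta<1/4$, and let $x\in U$ and $x'\in U'$ for two of them. Apply \eqref{eq:moser} with $\delta=\eta t$ in each variable of the kernel. For all $v\in U$ and $v'\in U'$ this gives
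\[
e^{-M}p_{(1-2\eta)t}(v,v')\le p_t(x,x')\le e^{M}p_{(1+2\eta)t}(v,v'),\qquad M=2K_0\Big(1+\frac{4\eta}{\theta t}\Big).
\]
Average over $U\times U'$, take logarithms and multiply by $t$. Let $t\to0$ and then $\eta\to0$.
\end{proof}

\end{document}
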